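\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\sign}{sign}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{\Large\bf Why Less Is More: An Elementary Proof That Binarization Improves Ranking Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paired comparisons may record how strongly one item is preferred to another, or only which item wins. For a broad class of ordinal comparison models, Xu, Zhang and Wang (2025) showed that the counting algorithm does better with the second kind of data: the ratio of its expected ranking errors on binarized and on ordinal comparisons tends to zero. Their proof combines Cram\'er's large deviation theorem with an expansion of the win counts over subsets of opponents. We give a short, self-contained proof that needs neither. For two items, the result follows from the Cauchy--Schwarz inequality and the fact that the responses $(1,1,-2)$ and $(-1,-1,2)$ have the same total but different probabilities. For $n$ items, it follows because the win counts are correctly ordered exactly when every pair is decided correctly. The argument uses no limit theorem and bounds the error ratio at every sample size.
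\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Rankings of sports teams, consumer products and language model outputs are often inferred from comparisons of two items at a time. Each of $n$ items is assigned an unknown preference parameter $\theta_i^\star$, and the task is to recover the order of these parameters. One line of work treats each comparison as a win or a loss, as in the model of \citet{bradley1952}. Another allows graded responses, such as a mild or a strong preference \citep{agresti1992}. In either case, counting wins is a simple way to produce a ranking \citep{shah2018}.

\citet{xu2025} introduced a model that connects the two types of data. Their main result is that, under this model, discarding the grades makes the error of the counting algorithm negligible relative to its error on the original data. This is their Theorem~6, and its two-item case is their Theorem~4. Their proof has two stages. For two items, they derive two rate functions, separate them by Jensen's inequality, and apply Cram\'er's theorem. For $n$ items, they expand the probability of misordering two win counts over all possible sets of defeated opponents, carry out a case analysis, and compare the two expansions term by term.

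A closely related question arises in voting. Simple majority is the optimal rule for independent, equally competent voters choosing between two equally likely alternatives \citep{nitzan1982}. \citet[Proposition~2]{manfredi2026} shows that bounded random weights, independent of the votes, strictly reduce the accuracy of a large electorate. This corresponds to the two-item problem without missing data, and the proof again rests on Cram\'er's theorem.

To see why no large deviation theory is needed, consider three users who compare the same two items. Two mildly prefer the first item and one strongly prefers the second, which we record as $(1,1,-2)$. Reversing all three opinions gives $(-1,-1,2)$. If the first item is the better one, the first outcome is more likely than the second, yet both add up to zero. Adding the grades thus destroys some evidence in every block of three comparisons. We measure this loss by a quantity that compounds over blocks. The contributions of this paper are as follows.
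\begin{itemize}
\item[(1)] We prove the two-item theorem by two applications of the Cauchy--Schwarz inequality to finite sums. No rate function, change of measure or limit theorem is involved.
\item[(2)] We deduce the $n$-item theorem from one deterministic observation and a union bound. This replaces the entire expansion over sets of opponents. It also covers pairwise totals equal to zero, which the original proof sets aside.
\item[(3)] We obtain somewhat more than the original statement. The error ratio has an exponentially decaying bound that holds at every sample size and is polynomial in $n$, and different pairs of items need not be independent.
\end{itemize}

Section~\ref{Sec:Method} recalls the model and presents our tool. Section~\ref{Sec:Main} treats the two-item and multiple-item problems, and Section~\ref{Sec:Sum} gives a summary. Complete proofs follow in the Supplementary Materials.

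\medskip
\noindent\textbf{Notation and Definitions.} We write $[K]=\{1,\ldots,K\}$ and $\Upsilon(K)=\{\pm1,\ldots,\pm K\}$, use $\mathbb{I}(\cdot)$ for indicators, and set $\sign(0)=0$. The distribution on $[K]$ with masses proportional to $e^{\psi_\gamma(k)}$ is denoted by $\mathrm{Geo}(\psi_\gamma,K)$. A random variable is non-degenerate if it takes at least two values with positive probability.

\section{Model and Proposed Method}
\label{Sec:Method}

\subsection{Ordinal Comparison Model}
\label{Sec:Model}

The model of \citet{xu2025} has an odd, strictly increasing link function $\phi$ and a pattern function $\psi_\gamma(k)$ that is even in $k$. A response $Y\sim G(\phi,\psi_\gamma,\gamma,K)$ takes the value $k\in\Upsilon(K)$ with probability proportional to $\exp\{\phi(\sign(k)\gamma)+\psi_\gamma(k)\}$. After normalization,
\begin{equation}
\label{Eq:Model}
\PP(Y=k)=\frac{e^{\sign(k)\phi(\gamma)}}{2\cosh\phi(\gamma)}\,\PP(X_\gamma=|k|),
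\qquad X_\gamma\sim\mathrm{Geo}(\psi_\gamma,K).
\end{equation}
If $K\ge2$ and $\psi_\gamma$ is real-valued, then $X_\gamma$ is automatically non-degenerate. We also allow some, but not all, levels to be excluded by setting $\psi_\gamma(k)=-\infty$.

Label the $n\ge2$ items so that $\theta_1^\star>\cdots>\theta_n^\star$, and put $\gamma_{ij}^\star=\theta_i^\star-\theta_j^\star$. The data for a pair $i<j$ are generated by mutually independent variables
\[
y_{ij}^{(l)}\sim G(\phi,\psi_{\gamma_{ij}^\star},\gamma_{ij}^\star,K),
\qquad a_{ij}^{(l)}\sim\mathrm{Bernoulli}(p),\qquad l\in[L],
\]
where $p\in(0,1]$ and the response $y_{ij}^{(l)}$ is observed when $a_{ij}^{(l)}=1$. As usual, $y_{ji}^{(l)}=-y_{ij}^{(l)}$ and $a_{ji}^{(l)}=a_{ij}^{(l)}$. We assume nothing about the dependence between different pairs.

\subsection{Reflection Affinity}

Exchanging two items negates their comparison data. We therefore measure how hard it is to tell a random variable from its negative.

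\begin{definition}[Reflection Affinity]
For a random variable or vector $V$ with finitely many values, let
\[
H(V)=\sum_v\sqrt{\PP(V=v)\,\PP(V=-v)}.
\]
\end{definition}

\begin{lemma}
\label{Lem:Affinity}
Let $\bm V=(V_1,\ldots,V_r)$ have independent, bounded, integer-valued coordinates.
\begin{itemize}
\item[(1)] We have $H(V_1+\cdots+V_r)\ge H(\bm V)=H(V_1)\cdots H(V_r)$. The inequality is strict if $\PP(\bm V=\bm v)\ne\PP(\bm V=-\bm v)$ for some $\bm v$ whose coordinates sum to zero.
\item[(2)] If $V_1$ and $V_2$ have the same distribution on $\{-M,\ldots,M\}$, then
\[
\PP(V_1+V_2=0)\ge\frac{H(V_1)^2}{2M+1}.
\]
\end{itemize}
\end{lemma}

The ingredients of Lemma~\ref{Lem:Affinity} are classical. The quantity $H(V)$ is the coefficient of \citet{bhattacharyya1943} between the distributions of $V$ and $-V$, a standard means of bounding testing errors \citep{kailath1967}. Property (1) combines its product rule with its monotonicity under data processing \citep{ali1966}. Property (2) adapts the familiar Cauchy--Schwarz bound on the return probability of a symmetric random walk. Combining independent blocks is also a standard device in proofs of Cram\'er's theorem; see \citet{cerf2011}. We use these facts to compare the two errors directly, without identifying the exponent of the ordinal error.

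\section{Why Does Binarization Help?}
\label{Sec:Main}

\subsection{Two-item Ranking Problem}

For two items, the counting algorithm ranks item~1 first when its score is positive. The ordinal and binarized scores are, respectively,
\[
A=\frac1L\sum_{l=1}^La_{12}^{(l)}y_{12}^{(l)}
\qquad\text{and}\qquad
B=\frac1L\sum_{l=1}^La_{12}^{(l)}\sign\big(y_{12}^{(l)}\big).
\]
By \eqref{Eq:Model}, the affinity of a single, possibly missing, comparison of items $i<j$ is
\begin{equation}
\label{Eq:Rho}
\rho_{ij}\triangleq H\big(a_{ij}^{(1)}y_{ij}^{(1)}\big)=1-p+\frac{p}{\cosh\phi(\gamma_{ij}^\star)}\in(0,1).
\end{equation}

\begin{theorem}
\label{Thm:Two}
Under the model of Section~\ref{Sec:Model}, the following statements hold.
\begin{itemize}
\item[(1)] $\PP(B\le0)\le\rho_{12}^L$ for every $L\ge1$.
\item[(2)] If $X_{\gamma_{12}^\star}$ is non-degenerate, there are $c>0$ and $\kappa>1$, depending only on $K$ and the distribution of $a_{12}^{(1)}y_{12}^{(1)}$, such that $\PP(A\le0)\ge c\,(\kappa\rho_{12})^L/L$ for every $L\ge1$.
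\end{itemize}
In the non-degenerate case, therefore,
\[
\frac{\PP(B\le0)}{\PP(A\le0)}\le\frac{L}{c\,\kappa^L}\xrightarrow{L\to\infty}0,
\]
and there is an $L_0$ such that $\PP(B>0)>\PP(A>0)$ for all $L\ge L_0$.
\end{theorem}

Theorem~\ref{Thm:Two} contains Theorem~4 of \citet{xu2025}. The constant $\kappa$ quantifies the example in Section~\ref{Sec:Intro}. For a real-valued pattern function, we may take $\kappa^3$ to be the factor by which the affinity increases when three comparisons are replaced by their total.

\subsection{Multiple-Item Ranking Problem}

For each $i\neq j$, define $A_{ij}$ and $B_{ij}$ from the comparisons of $i$ with $j$ in the same way as $A$ and $B$. The items are ranked by their ordinal or binarized win counts,
\[
S_i=\sum_{j\ne i}\mathbb{I}(A_{ij}>0)
\qquad\text{or}\qquad
\widetilde S_i=\sum_{j\ne i}\mathbb{I}(B_{ij}>0).
\]
Following \citet{xu2025}, we use the normalized Kendall tau distance, with equal win counts treated as errors:
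\[
\tau(\bm S,\bm\theta^\star)=\frac1N\sum_{i<j}\mathbb{I}(S_i\le S_j),\qquad N=\binom n2.
\]
This distance is either zero or lies in $[1/N,1]$. Up to a factor that does not depend on $L$, its expectation is therefore the probability that it is nonzero. The next lemma identifies that event.

\begin{lemma}
\label{Lem:Wins}
We have $\tau(\bm S,\bm\theta^\star)=0$ if and only if $A_{ij}>0$ for all $i<j$. The same holds for $\widetilde{\bm S}$ and $B_{ij}$.
\end{lemma}

Lemma~\ref{Lem:Wins} is the classical characterization of transitive tournaments by their scores \citep{moon1968}, with drawn matches allowed. It reduces the full ranking problem to a single pair of items.

\begin{theorem}
\label{Thm:Many}
Under the model of Section~\ref{Sec:Model}, let $i_0<j_0$ be a pair with the smallest gap $\gamma_{i_0j_0}^\star$. Suppose that $X_{\gamma_{i_0j_0}^\star}$ is non-degenerate, and let $c>0$ and $\kappa>1$ be the constants of Theorem~\ref{Thm:Two} for this pair. Then, for every $L\ge1$,
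\[
R(\widetilde{\bm S},\bm S)\triangleq
\frac{\EE[\tau(\widetilde{\bm S},\bm\theta^\star)]}{\EE[\tau(\bm S,\bm\theta^\star)]}
\le\frac{N^2L}{c\,\kappa^L}.
\]
In particular, $R(\widetilde{\bm S},\bm S)\to0$ exponentially fast as $L\to\infty$, and there is an $L_1$ such that $\EE[\tau(\widetilde{\bm S},\bm\theta^\star)]<\EE[\tau(\bm S,\bm\theta^\star)]$ for all $L\ge L_1$.
\end{theorem}

Theorem~\ref{Thm:Many} contains Theorem~6 of \citet{xu2025}. Non-degeneracy is implicit in their statement, since it follows from $K\ge2$ for real-valued pattern functions, and their proof uses it for every pair. Once levels may be excluded, some such condition is necessary: if every $X_{\gamma_{ij}^\star}$ is degenerate, then $\widetilde{\bm S}=\bm S$. The bound also shows that we may take $L_1=O(\log n)$ when $K$ and the distribution of the closest pair's comparisons are held fixed.

\section{Summary}
\label{Sec:Sum}

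We have given an elementary proof of the theorem of \citet{xu2025} that binarization improves ranking recovery under the counting algorithm. For one pair, the binarized error is at most the affinity of the data. Adding ordinal responses increases the affinity by a fixed factor per block, and this forces an exponentially larger error. For many items, it suffices to examine the closest pair. The constant $\kappa$ is not claimed to be optimal; the exact two-item exponents, which neither theorem requires, are the ones given by Cram\'er's theorem in the original analysis.

\bigskip
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHsection}{A.\arabic{section}}
\renewcommand{\theHequation}{A\arabic{equation}}
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\section{Proof of Theorems}

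\noindent\textbf{Proof of Theorem~\ref{Thm:Two}.}
Write $W_l=a_{12}^{(l)}y_{12}^{(l)}$, $T_m=W_1+\cdots+W_m$ with $T_0=0$, and $\rho=\rho_{12}=H(W_1)$. For an integer vector $\bm w$ of any length, let $f(\bm w)=\prod_l\PP(W_l=w_l)$ and $b(\bm w)=\sum_l\sign(w_l)$. By \eqref{Eq:Model},
\begin{equation}
\label{Eq:Flip}
f(\bm w)=e^{2\phi(\gamma_{12}^\star)\,b(\bm w)}f(-\bm w),\qquad\text{where }\phi(\gamma_{12}^\star)>0.
\end{equation}

\noindent\textbf{Step 1. The binarized error.}
If $b(\bm w)\le0$, then $f(\bm w)\le f(-\bm w)$ by \eqref{Eq:Flip}. Summing over vectors of length $L$ gives statement (1):
\[
\PP(B\le0)=\sum_{\bm w:\,b(\bm w)\le0}f(\bm w)\le\sum_{\bm w}\sqrt{f(\bm w)f(-\bm w)}=\rho^L.
\]

\noindent\textbf{Step 2. One block.}
Let $u<v$ be two values that $X_{\gamma_{12}^\star}$ takes with positive probability, and put $s=u+v$. Let $\bm w$ have $v$ entries equal to $u$ and $u$ entries equal to $-v$. For $(u,v)=(1,2)$, this is $(1,1,-2)$. The entries sum to zero and $b(\bm w)=v-u>0$, so $f(\bm w)>f(-\bm w)>0$ by \eqref{Eq:Flip}. The strict case of Lemma~\ref{Lem:Affinity}(1) gives
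\[
\eta\triangleq H(T_s)/\rho^s>1.
\]

\noindent\textbf{Step 3. The ordinal error.}
Let $m=\lfloor L/2\rfloor$. Split $T_m$ into $\lfloor m/s\rfloor$ blocks of length $s$ and the remaining single terms. Lemma~\ref{Lem:Affinity}(1) gives $H(T_m)\ge\rho^m\eta^{\lfloor m/s\rfloor}$.

Put $q=\PP(W_1\le0)>0$. We have $A\le0$ whenever $T_{2m}=0$ and the one leftover term, if $L$ is odd, is nonpositive. Since $T_{2m}$ is the sum of two independent copies of $T_m$ and $|T_m|\le Km$, Lemma~\ref{Lem:Affinity}(2) yields
\[
\PP(A\le0)\ge q\,\PP(T_{2m}=0)\ge\frac{q\,\rho^{2m}\eta^{2\lfloor m/s\rfloor}}{2Km+1}\ge\frac{q\,\rho^L\eta^{L/s-2}}{(K+1)L}.
\]
The last inequality uses $2m\le L$, $\rho<1$ and $\lfloor m/s\rfloor=\lfloor L/(2s)\rfloor\ge L/(2s)-1$. This is statement (2), with $\kappa=\eta^{1/s}$ and $c=q/\{(K+1)\eta^2\}$. Dividing the two bounds gives the remaining claims. \hfill$\blacksquare$

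\bigskip
\noindent\textbf{Proof of Theorem~\ref{Thm:Many}.}
Put $\rho=\rho_{i_0j_0}$. By \eqref{Eq:Rho} and the choice of the pair, $\rho_{ij}\le\rho$ for all $i<j$. A nonzero value of $\tau$ lies in $[1/N,1]$, so Lemma~\ref{Lem:Wins} and Theorem~\ref{Thm:Two} give
\begin{align*}
\EE[\tau(\widetilde{\bm S},\bm\theta^\star)]&\le\sum_{i<j}\PP(B_{ij}\le0)\le N\rho^L,\\
\EE[\tau(\bm S,\bm\theta^\star)]&\ge\frac1N\,\PP(A_{i_0j_0}\le0)\ge\frac{c\,(\kappa\rho)^L}{NL}.
\end{align*}
Dividing the first bound by the second proves the theorem. \hfill$\blacksquare$

\section{Proof of Lemmas}

\noindent\textbf{Proof of Lemma~\ref{Lem:Affinity}.}
By independence, the sum defining $H(\bm V)$ factors as $H(V_1)\cdots H(V_r)$. Write $T=V_1+\cdots+V_r$ and $g(\bm v)=\PP(\bm V=\bm v)$. For each integer $k$, the Cauchy--Schwarz inequality gives
\[
\sum_{\bm v:\,v_1+\cdots+v_r=k}\sqrt{g(\bm v)g(-\bm v)}\le\sqrt{\PP(T=k)\,\PP(T=-k)}.
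\]
Summing over $k$ shows that $H(\bm V)\le H(T)$. At $k=0$, the right side exceeds the left side by
\[
\frac12\sum_{\bm v:\,v_1+\cdots+v_r=0}\Big(\sqrt{g(\bm v)}-\sqrt{g(-\bm v)}\Big)^2,
\]
which proves the strict case of property (1). For property (2), the Cauchy--Schwarz inequality gives
\[
H(V_1)^2\le(2M+1)\sum_{k=-M}^M\PP(V_1=k)\,\PP(V_2=-k)=(2M+1)\,\PP(V_1+V_2=0).\tag*{$\blacksquare$}
\]

\medskip
\noindent\textbf{Proof of Lemma~\ref{Lem:Wins}.}
Say that $i$ beats $j$ if $A_{ij}>0$. Since $A_{ji}=-A_{ij}$, two items cannot beat each other. If every item beats all later items, then $S_i=n-i$ and $\tau=0$. Conversely, $\tau=0$ means that $n-1\ge S_1>\cdots>S_n\ge0$, which forces $S_i=n-i$. Thus item~1 beats all the others. Inductively, if each of the items $1,\ldots,i-1$ beats all later items, then item $i$ beats none of them, so its $n-i$ wins are against $i+1,\ldots,n$. The same argument applies to $B_{ij}$. \hfill$\blacksquare$

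\begin{thebibliography}{99}

\bibitem[Agresti(1992)]{agresti1992}
Agresti, A. (1992). Analysis of ordinal paired comparison data. {\em Journal of the Royal Statistical Society, Series C}, 41(2):287--297.

\bibitem[Ali and Silvey(1966)]{ali1966}
Ali, S.~M. and Silvey, S.~D. (1966). A general class of coefficients of divergence of one distribution from another. {\em Journal of the Royal Statistical Society, Series B}, 28(1):131--142.

\bibitem[Bhattacharyya(1943)]{bhattacharyya1943}
Bhattacharyya, A. (1943). On a measure of divergence between two statistical populations defined by their probability distributions. {\em Bulletin of the Calcutta Mathematical Society}, 35:99--109.

\bibitem[Bradley and Terry(1952)]{bradley1952}
Bradley, R.~A. and Terry, M.~E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. {\em Biometrika}, 39(3/4):324--345.

\bibitem[Cerf and Petit(2011)]{cerf2011}
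Cerf, R. and Petit, P. (2011). A short proof of Cram\'er's theorem in $\mathbb{R}$. {\em American Mathematical Monthly}, 118(10):925--931.

\bibitem[Kailath(1967)]{kailath1967}
Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. {\em IEEE Transactions on Communication Technology}, 15(1):52--60.

\bibitem[Manfredi(2026)]{manfredi2026}
Manfredi, E. (2026). The epistemic shared-choice mechanism: Weighting votes by peer-assessed knowledge. arXiv:2602.13499, version of December 2026.

\bibitem[Moon(1968)]{moon1968}
Moon, J.~W. (1968). {\em Topics on Tournaments}. Holt, Rinehart and Winston.

\bibitem[Nitzan and Paroush(1982)]{nitzan1982}
Nitzan, S. and Paroush, J. (1982). Optimal decision rules in uncertain dichotomous choice situations. {\em International Economic Review}, 23(2):289--297.

\bibitem[Shah and Wainwright(2018)]{shah2018}
Shah, N.~B. and Wainwright, M.~J. (2018). Simple, robust and optimal ranking from pairwise comparisons. {\em Journal of Machine Learning Research}, 18(199):1--38.

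\bibitem[Xu et~al.(2025)]{xu2025}
Xu, S., Zhang, J., and Wang, J. (2025). When less is more: Binary feedback can outperform ordinal comparisons in ranking recovery. arXiv:2507.01613.

\end{thebibliography}

\end{document}
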